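\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\hH}{\widehat H}
\newcommand{\hpsi}{\widehat\psi}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ends}{end}

\title{Recovering smooth trajectories with exaggerated neighbor embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighbor embedding (NE) algorithms such as t-SNE are routinely applied to data that trace a continuous process, and they often break the trajectory into pieces. To decide whether the loss or the optimizer is responsible, one needs to know the global minimizer. Here we describe it for t-SNE with exaggeration above a constant that does not depend on the sample size $n$. For an open curve, the minimizer is unique up to isometry, lies exactly on a straight line, and orders the points correctly down to the scale of a neighborhood. For a closed curve, it has no tears and keeps distant parts of the curve apart. For equally spaced points on a circle, it is exactly a regular polygon, however few neighbors are used. For random samples from a smooth curve, order $\log n$ neighbors suffice, and this order is optimal. The same conclusions hold for the negative-sampling loss of LargeVis, with no added exaggeration. For t-SNE, some exaggeration is necessary for the exact statements: without it, no local minimizer with sparse affinities is collinear.
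\end{abstract}

\section{Introduction}

Differentiation and the cell cycle produce data concentrated near open or closed curves. NE algorithms such as t-SNE \cite{tsne}, LargeVis \cite{largevis} and UMAP \cite{umap} are the usual tools for displaying such data. They attract each point to its $k$ nearest neighbors and repel it from all other points. Their output is often fragmented, and the fragments change from one random initialization to the next.

Ma, Li, Hu and Yu \cite{ness} documented this behavior, linked it to low graph connectivity, and proposed the stability diagnostic NESS. They also analyzed t-SNE on $n$ equally spaced points of a circle with $k$ bounded. Their theorem states that the distortion of the optimal embedding diverges if its scale factor is $n^\tau$ with $0<\tau<1$. They expected the same for other curves and other NE algorithms. The assumption on the scale was left unproved, and so the basic question remained open: what does the optimal embedding of a curve look like?

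Existing recovery guarantees mainly concern clusters \cite{ls,ahk,caima}. For continuous data, Auffinger and Fletcher \cite{af} obtained a limit when the perplexity is proportional to $n$. Murray and Pickarski \cite{mp} obtained a well-posed continuum energy by multiplying the attraction by a diverging factor, of order $(n/k)^2$ for a curve. Calder et al.\ \cite{chmp} derived a continuum energy for t-SNE itself. When input and output are both one-dimensional, it has one smooth minimizer and infinitely many discontinuous ones in a relaxed sense. Haridas and Murray \cite{hm} studied symmetric critical points that break the topology of the data, and Li and Mossel \cite{lm} proved collapse for nearly equidistant inputs. None of these works identifies the planar minimizer for a curve. Empirically, B\"ohm, Berens and Kobak \cite{bbk} found that continuous structure is represented better when the attraction is multiplied by a fixed \emph{exaggeration} $\rho>1$ throughout the optimization.

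In this work, we prove that a constant exaggeration makes the global minimizer recover the curve. The result holds at finite $n$, in every output dimension $m\ge2$, and under a condition on the affinities that allows arbitrary bounded irregularity. We then show that the required number of neighbors is of optimal order, and that the exact statements fail at $\rho=1$.

\section{Results}

\paragraph{Overview of our approach.}
A tear of width $J$ costs attraction of order $\log J$. It also saves repulsion of order $\log J$, because the Cauchy kernel has an inverse-square tail. The saving grows with the density of the embedding near the tear, and a minimizer might a priori be folded and dense. We avoid this difficulty by replacing the repulsion with a smaller function whose forces are bounded in terms of distance \emph{along the input curve}. Minimizers of the relaxed loss cannot tear. We then prove that they are straight, and on these straight configurations the relaxed loss equals the true one. Formal statements are in Methods.

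\paragraph{The optimal embedding of an open trajectory is an ordered line.}
For $\rho$ between a constant and a small multiple of $(n/k)^2$, the minimizer is unique up to isometry and exactly collinear (Theorem~\ref{thm:tsne}). Its coordinate along the line gives the rank of every point up to an error $O(k)$, so it is a valid pseudotime. Its length has order $n/(k\sqrt\rho)$. Neither curvature of the input nor irregular sampling bends the optimum.

\paragraph{Low connectivity alone does not fragment a cycle.}
For closed trajectories, every minimizer has distortion bounded independently of $n$, on all pairs that are at least a constant times $k\sqrt\rho$ ranks apart. On the discrete circle of \cite{ness}, the minimizer is a regular polygon for every fixed $k\ge1$ and large $n$. This also holds for the LargeVis loss (Theorem~\ref{thm:H}), whose optimum has scale factor of order $n^{2/3}$ and distortion exactly one. The expected extension of the theorem of \cite{ness} to other NE losses therefore fails for LargeVis.

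\paragraph{Logarithmically many neighbors suffice for random samples.}
For samples from any smooth curve, the theorems apply to the usual sparse perplexity-based affinities once $k\ge C\log n$, with an absolute threshold on $\rho$ (Corollary~\ref{cor}). For $k\le\frac12\log n$, a uniform sample from a segment has a disconnected neighbor graph with high probability, and no minimizer exists.

\paragraph{Exact recovery requires exaggeration.}
At $\rho=1$, the normalization in t-SNE makes every collinear configuration unstable. The regular polygon is unstable too once $n\ge Ck^2$ (Proposition~\ref{prop:neg}).

\section{Discussion}

These results give stability diagnostics such as NESS a precise reading. In the regimes where we prove uniqueness, two runs that reach the optimum have identical pairwise distances. Any disagreement between runs, and any large tear, is then a failure of optimization. The results also separate the roles of two hyperparameters. Connectivity must be large enough to bridge gaps in the sample, and exaggeration then keeps the optimum intact.

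The work has limitations. We do not settle the case $\rho=1$: exact recovery fails there, but we do not know whether the optimal embedding of the circle has tears. Our threshold for $\rho$ is large and not explicit, and we have not shown that practical values such as $4$, $12$ or $30$ exceed it. We do not prove that gradient descent finds the minimizer. Branching trajectories, noise larger than the neighborhood radius, and the default output kernel of UMAP are not covered.

\section{Methods}

\subsection{Affinities and Loss Functions}

For the analysis, we index the points in their order along the trajectory. In the \emph{open} case the indices are $1,\dots,n$. In the \emph{closed} case they lie in $\Z/n\Z$, and $|i-j|$ is the cyclic distance. For an integer $K\ge1$, put $N=n/K$ and $\Delta_{ij}=|i-j|/K$. Let $P=(p_{ij})$ be symmetric, with zero diagonal and entries summing to one. We call $P$ \emph{$(K,A)$-banded} if $a_{ij}:=nKp_{ij}$ satisfies
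\[
A^{-1}\one\{\Delta_{ij}\le1\}\le a_{ij}\le A\,\one\{\Delta_{ij}\le A\}\qquad(i\ne j).
\]
The circle model of \cite{ness}, with $p_{ij}=1/(2nk)$ for $0<|i-j|\le k$, is $(k,2)$-banded.

For $Y=(y_i)$ in $\R^m$, write
\[
D_{ij}=\|y_i-y_j\|^2,\quad \ell_{ij}=\log(1+D_{ij}),\quad w_{ij}=\frac1{1+D_{ij}},\quad Z=\sum_{i\ne j}w_{ij},\quad q_{ij}=\frac{w_{ij}}Z .
\]
Up to constants, the loss of t-SNE with exaggeration $\rho$ is \cite{bbk}
\[
\cL_\rho(Y)=\rho\sum_{i\ne j}p_{ij}\ell_{ij}+\log Z .
\]
We also consider unnormalized losses with a scale parameter $s>0$,
\begin{equation}\label{eq:H}
H(Y)=K^{-2}\sum_{\{i,j\}}\big[a_{ij}\ell_{ij}+s^3\nu_{ij}\psi(D_{ij})\big].
\end{equation}
Here $A^{-1}\le\nu_{ij}\le A$, and $\psi\in C^2[0,\infty)$ satisfies $A^{-1}\le(-1)^l(1+D)^{l+1}\psi^{(l)}(D)\le A$ for $l=0,1,2$.

\subsection{Theoretical Guarantees for Trajectory Recovery}

\begin{thm}[Recovery by exaggerated t-SNE]\label{thm:tsne}
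For every $A\ge2$ there is $C=C(A)$ with the following property. Let $P$ be $(K,A)$-banded, let $m\ge2$ and $C\le\rho\le N^2/C$, and put $s=\rho^{-1/2}$. Then $\cL_\rho$ attains its minimum, and every global minimizer $Y$ satisfies the following.
\begin{enumerate}
\item[(a)] For all $i,j$, $\|y_i-y_j\|\le Cs(1+\Delta_{ij})$. If $\Delta_{ij}\ge C/s$, then $\|y_i-y_j\|\ge s\Delta_{ij}/C$.
\item[(b)] In the open case, $Y$ is unique up to isometry and lies on a line. With a suitable orientation, its coordinates on that line satisfy $v_i<v_j$ whenever $j-i\ge CK$.
\item[(c)] In the closed case, if $p_{ij}$ depends only on $|i-j|$, then $Y$ is unique up to isometry. It is the regular polygon $y_j=R(\cos\frac{2\pi j}n,\sin\frac{2\pi j}n,0,\dots,0)$, with $sN/C\le R\le CsN$.
\end{enumerate}
\end{thm}

\begin{thm}[Recovery by unnormalized losses]\label{thm:H}
For every $A\ge2$ there is $C=C(A)$ such that, if $P$ is $(K,A)$-banded, $m\ge2$ and $C/N\le s\le1/C$, then $H$ attains its minimum and its minimizers satisfy (a)--(c). In (c), $\nu_{ij}$ is also assumed to depend only on $|i-j|$.
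\end{thm}

\begin{proof}
Theorem~\ref{thm:H} is proved in Section~\ref{sec:A} of the Supplement, and Theorem~\ref{thm:tsne} in Section~\ref{sec:B}.
\end{proof}

Negative sampling with the Cauchy kernel and the usual regularized repulsion has the expected loss \cite{largevis,dh,bbk}
\[
\sum_{i\ne j}p_{ij}\ell_{ij}+\frac1{n^2}\sum_{i\ne j}\nu_{ij}\log\frac{1+D_{ij}}{\epsilon+D_{ij}} .
\]
Here $\epsilon\in(0,1)$ is fixed, and the $\nu_{ij}$ are of constant order when $P$ is banded. This loss is a multiple of \eqref{eq:H} with $s=N^{-1/3}$. Theorem~\ref{thm:H} therefore applies as soon as $N$ is large, for any fixed negative-sampling rate and repulsion weight.

\subsection{Random Samples and Necessity of the Conditions}

Let $\gamma$ be an injective $C^1$ map from $[0,1]$ or $\R/\Z$ to a Euclidean space, with $\gamma'\ne0$. Let $t_1<\dots<t_n$ be an ordered i.i.d.\ sample from a continuous positive density. We observe points $x_i$ with $\max_i\|x_i-\gamma(t_i)\|=o(k/n)$. Put $p_{ij}=(p_{j|i}+p_{i|j})/(2n)$, where $p_{\cdot|i}$ is supported on the $k$ nearest neighbors of $x_i$. It may be uniform, or Gaussian with perplexity $k/3$ as in standard implementations.

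\begin{cor}[Sampled curves]\label{cor}
There are absolute constants $A_0,C_0,\rho_0$ such that, if $C_0\log n\le k=o(n)$, then $P$ is $(\lfloor k/4\rfloor,A_0)$-banded with probability tending to one. Hence Theorem~\ref{thm:tsne} applies for every fixed $\rho\ge\rho_0$. For noiseless uniform samples from a segment with $k\le\frac12\log n$, with probability tending to one $\cL_\rho$ has no minimizer for any $\rho>0$.
\end{cor}

\begin{prop}[No exaggeration]\label{prop:neg}
Let $m\ge2$. If $\rho\le1$ and $p_{ij}=0$ for some $i\ne j$, then no local minimizer of $\cL_\rho$ is collinear. In the circle model with $n\ge Ck^2$, where $C$ is absolute, no polygon of the form in (c), of any radius, is a local minimizer of $\cL_1$.
\end{prop}

\begin{proof}
See Section~\ref{sec:C} of the Supplement.
\end{proof}

\newpage
\appendix
\begin{center}{\LARGE Supplemental Notes}\end{center}

\section{Proof of Theorem~\ref{thm:H}}\label{sec:A}

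The plan is as follows. We define a relaxed loss $\hH$ in high dimension, unrolling the cycle in the closed case, and show that its minimizers have no gaps. A spare dimension makes their stress form positive semidefinite, and we deduce that they are straight and ordered. This identifies the open minimizers. In the closed case it determines $\min H$ up to $O(s)$, which is too little to pay for a tear or a near-contact. A second-order expansion then gives uniqueness and the polygon.

Several tools are borrowed. Positive semidefinite stresses come from rigidity theory and maximum variance unfolding \cite{con,sbxd}. The straightening step is a robust version of the Perron--Frobenius argument for spectral seriation \cite{abh}, which needs a monotonicity that our affinities lack. We also use hole filling \cite{wid}, the Combes--Thomas argument \cite{ct}, the control of distortion by inverse-square knot energies \cite{oh,fhw}, and the Fourier approach to chord inequalities \cite{luko,exner}. Everything needed is proved below.

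\subsection{Notation and technical preparations}

We will fix a large constant $M$ and then a large multiple $L$ of four, both depending only on $A$. The constants $c,C$, and those implicit in $\asymp$, depend on $A$ and $M$ but \emph{not on $L$}. We take $s$ and $1/(sN)$ small in terms of all these constants. Since $a_{i,i+1}\ge1/A$, both $H$ and the loss $\hH$ below are coercive in the increments $y_{i+1}-y_i$, so they attain their minima.

\paragraph{Blocks.}
Split the indices into consecutive blocks $B_b$ with sizes between $K/4$ and $\lceil K/2\rceil$, and let $b(i)$ be the block of $i$. Points in adjacent blocks have $\Delta_{ij}\le1$. Let $E_b$ be the average of $\ell_{ij}$ over $B_b\times B_{b+1}$, or zero if one of these blocks does not exist. The function $\phi(t)=\sqrt{\log(1+t^2)}$ increases and $\phi(t)/t$ decreases, so $\sqrt{\ell_{ij}}$ satisfies the triangle inequality. Passing through random points of intermediate blocks gives
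\begin{equation}\label{eq:chain}
\avg_{B_b\times B_{b'}}\ell_{ij}\le(b'-b)(E_b+\dots+E_{b'-1})\quad(b<b'),\qquad \avg_{B_b\times B_b}\ell_{ij}\le4\max_{b'}E_{b'} .
\end{equation}

\paragraph{Chains and the relaxed loss.}
Let $d=\max(m,n+1)$. In the open case, a \emph{chain} is any $y_1,\dots,y_n\in\R^d$. In the closed case, it is a sequence $(y_i)_{i\in\Z}$ in $\R^d$ with $n$-periodic increments; it need not close up. For such periodic chains we use the following conventions. Blocks are extended periodically, and $\Delta_{ij}$ uses the distance in $\Z$. The weight $\nu_{ij}$ is read from the residues of $i,j$, and is $1$ if they agree. The affinity $a_{ij}$ is read from the residues if $\Delta_{ij}\le A$, and is zero otherwise. Sums with no free index are taken modulo the simultaneous shift by $n$, and modifications of a chain are repeated in every period.

Put $\tau_{ij}=(s\Delta_{ij}/(2M)-1)_+$. Let $\hpsi_{ij}$ equal $\psi$ on $[\tau_{ij}^2,\infty)$ and equal its tangent line at $\tau_{ij}^2$ on $[0,\tau_{ij}^2]$. Define $\hH$ on chains by \eqref{eq:H}, with $\hpsi_{ij}$ in place of $\psi$. By convexity $0\le\hpsi_{ij}\le\psi$. Uniformly in $D$,
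\begin{equation}\label{eq:hat}
\hpsi_{ij}(D)\le\frac C{(1+s\Delta_{ij})^2},\qquad \sqrt D\,|\hpsi_{ij}'(D)|\le\frac C{(1+s\Delta_{ij})^3},\qquad|\hpsi_{ij}'(D)|\le\frac C{(1+s\Delta_{ij})^4}.
\end{equation}
Hence the repulsive terms of $\hH$ involving one point sum to at most $Cs^2/K$. Also, translating everything to the right of a cut by a vector $\zeta$ changes the repulsion by at most
\begin{equation}\label{eq:cut}
\frac{Cs^3}{K^2}\sum_{t\ge1}t\,\min\Big\{\frac1{(1+st/K)^2},\frac{\|\zeta\|}{(1+st/K)^3}\Big\}\le Cs\log(1+\|\zeta\|).
\end{equation}

The first two lemmas exclude gaps, on average and then pointwise.

\begin{lem}\label{lem:gap}
There is $c_0>0$ such that every chain with $\hH(Y)\le\min\hH+\varepsilon$ has $\max_bE_b\le C(s^2+\varepsilon)$, and any sum of at most $c_0/s$ consecutive $E_b$ is at most $C(s+\varepsilon)$.
\end{lem}

\begin{proof}
Take blocks $b_-<b_+$ and put $R=b_+-b_-$ and $F=\sum_{b_-\le b<b_+}E_b$. Let $h=\lceil4A\rceil+1$, and let $F^\partial$ be the sum of the $h$ values $E_b$ on each side of this range. Choose $i_\pm\in B_{b_\pm}$ independently and uniformly. Move all points of the blocks $b_-,\dots,b_+$ to $y_{i_-}$, and translate all later points by $\zeta=y_{i_-}-y_{i_+}$.

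This removes attraction at least $cF$ inside the window. By \eqref{eq:chain}, the new attraction of pairs that leave or jump over the window has mean at most $CF^\partial$. Other attractive terms are unchanged. By \eqref{eq:hat} and \eqref{eq:cut}, the repulsion increases by at most $CRs^2+Cs\log(1+\|\zeta\|)$. Since $\log(1+t)\le C(\phi(t)+\phi(t)^2)$, \eqref{eq:chain} gives $\mathbb E\log(1+\|\zeta\|)\le C(\sqrt{RF}+RF)$. Therefore
\[
F\le C\big(F^\partial+\varepsilon+Rs^2+s\sqrt{RF}+sRF\big).
\]
For $R\le c_0/s$ the last two terms can be absorbed, which leaves
\begin{equation}\label{eq:hole}
F\le C(F^\partial+\varepsilon+Rs^2).
\end{equation}
Let $b_0$ maximize $E_b$ and put $F_l=\sum_{|b-b_0|\le lh}E_b$. Then \eqref{eq:hole} yields $F_l\le\theta F_{l+1}+\varepsilon+C(l+1)s^2$ with a constant $\theta<1$. Iterating gives
\[
E_{b_0}\le\theta^l(2lh+1)E_{b_0}+C(\varepsilon+s^2).
\]
A large constant $l$ proves the first claim. The second follows from the first and \eqref{eq:hole}.
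\end{proof}

\begin{lem}\label{lem:point}
Let $\eta\ge s^2$ and suppose that all $E_b\le\eta$. Assume either that $Y$ minimizes $\hH$, or that $Y$ minimizes $H$ and the repulsive terms touching any one block sum to at most $\eta$. Then $\ell_{ij}\le C\eta$ for all $i,j$ in equal or adjacent blocks.
\end{lem}

\begin{proof}
Move $y_i$ to $y_{i'}$, with $i'$ uniform in an adjacent block. By \eqref{eq:chain}, the new attraction at $i$ has mean at most $C\eta/K$. So does the new repulsion. For $\hH$ this follows from \eqref{eq:hat}. For $H$, the new repulsion is at most $A^2$ times the old repulsion at $i'$, plus $Cs^3/K^2$. By minimality, the original attraction at $i$ is at most $C\eta/K$. Thus, for every $i$, the average of $\ell_{ij}$ over $j$ in an adjacent block is at most $C\eta$. The triangle inequality and \eqref{eq:chain} finish the proof.
\end{proof}

\paragraph{An estimate for banded networks.}
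Identify a pair $I=(i,j)$, $i<j$, with the interval $[i,j]$, and measure lengths $|I|$ and distances between intervals in units of $K$. Put $\ends(I)=\{i,j\}$ and $\nabla_If=f_j-f_i$. Call $I$ \emph{long} if $|I|\ge L$. With $f'_x=f_{x+1}-f_x$, we have $\nabla_If=\one_I^\top f'$, where $\one_I$ is the indicator of $i\le x<j$.

Let $\bar f_b$ be the mean of $f$ on $B_b$. Let $\cX$ be the Hilbert space of functions on $\{1,\dots,n\}$ or $\Z$, modulo constants, with
\[
\|f\|^2=\sum_{\text{all }b}\|f\|_b^2,\qquad\|f\|_b^2=(\bar f_{b+1}-\bar f_b)^2+\operatorname{Var}_{B_b}f .
\]
The first term is omitted for a last block. Then $\cX$ is the orthogonal sum of spaces $\cX_b$. Each is spanned by the unit step between $B_b$ and $B_{b+1}$ and the mean-zero functions supported on $B_b$.

\begin{lem}\label{lem:green}
Let $\omega,\kappa$ be symmetric weights with
\[
(2A)^{-1}\one\{\Delta_{ij}\le1\}\le K^2\omega_{ij}\le A\,\one\{\Delta_{ij}\le A\},\qquad K^2|\kappa_{ij}-\omega_{ij}|\le A^2e^{-L-\Delta_{ij}} .
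\]
Represent the form $\sum_{\text{all }I}\kappa_I(\nabla_If)^2$ by the operator $\cG$ on $\cX$, and by the matrix $G=\sum_{\text{all }I}\kappa_I\one_I\one_I^\top$ on increments. If $L$ is large, then $\cG$ is invertible and
\begin{equation}\label{eq:decay}
\|(\cG^{-1})_{bb'}\|\le Ce^{-c|b-b'|}.
\end{equation}
Put $\Gamma(I,J)=\one_I^\top G^{-1}\one_J$ and $\mathsf E(i,j)=e^{-c\Delta_{ij}}+K\one\{i=j\}$. For long $I,J$,
\begin{equation}\label{eq:green}
\Gamma(I,J)\ge c\,|I\cap J|-C\sum_{i\in\ends(I)}\ \sum_{j\in\ends(J)}\mathsf E(i,j).
\end{equation}
\end{lem}

\begin{proof}
For $b\le b'$, the root mean square of $f_i-f_j$ over $B_b\times B_{b'}$ is at most $C(\|f\|_b+\dots+\|f\|_{b'})$. Since $|\kappa_{ij}|\le CK^{-2}e^{-\Delta_{ij}}$, this gives $\|\cG_{bb'}\|\le Ce^{-c|b-b'|}$. In the same way, $\kappa-\omega$ contributes an operator of norm at most $Ce^{-L}$. The weights $\omega$ between adjacent blocks contribute at least $c\|f\|^2$. Hence $c\le\cG\le C$.

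Conjugate $\cG$ by the operator that multiplies $\cX_b$ by $e^{\eta\varphi(b)}$, where $\varphi$ is bounded and $1$-Lipschitz. This changes $\cG$ by $O(\eta)$ in norm. For a small constant $\eta$ the inverses of all these conjugates are uniformly bounded, which proves \eqref{eq:decay}.

For \eqref{eq:green}, we replace point values by local averages. Put $d_i=\sum_j\kappa_{ij}\asymp1/K$ and $\Pi_if=d_i^{-1}\sum_j\kappa_{ij}f_j$. For $I=(i,j)$, let $\sigma_I$ equal $1/d_j$ at $j$, $-1/d_i$ at $i$, and zero elsewhere. Identifying functionals with vectors of $\cX$, we have $\nabla_I=\cG\sigma_I+t_I$, where $t_I=\Pi_j-\Pi_i$. Consequently
\[
\Gamma(I,J)=\langle\nabla_I,\cG^{-1}\nabla_J\rangle=\nabla_I\sigma_J+\langle\sigma_I,t_J\rangle+\langle t_I,\cG^{-1}t_J\rangle .
\]
The first term is $O(K)$ times the number of shared endpoints. The second is a sum of terms $\pm\kappa_{ij}/(d_id_j)=O(e^{-\Delta_{ij}})$ over pairs of endpoints. Both fit into the error in \eqref{eq:green}.

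Write $t_I=\chi_I+\theta_I$, where $\langle\chi_I,f\rangle=\bar f_{b(j)}-\bar f_{b(i)}$. Thus $\chi_I$ is the sum of the unit steps in $\cX_b$ for $b(i)\le b<b(j)$. By the first sentence of the proof, $\|\theta_I\|_b\le C(e^{-c|b-b(i)|}+e^{-c|b-b(j)|})$. Let $\chi$ be the common part of $\chi_I$ and $\chi_J$. Then
\[
\langle\chi,\cG^{-1}\chi\rangle\ge c\|\chi\|^2\ge c\,(|I\cap J|-1)_+ .
\]
Every other term of $\langle t_I,\cG^{-1}t_J\rangle$ either contains a $\theta$ or pairs two disjoint sets of blocks, each a union of at most two intervals. By \eqref{eq:decay}, these terms are $O(e^{-c\dist(I,J)})$. So
\[
\langle t_I,\cG^{-1}t_J\rangle\ge c\,|I\cap J|-Ce^{-c\dist(I,J)}.
\]
If $|I\cap J|\ge L_0:=2C/c$, half of the first term absorbs the second. Otherwise, since $L>L_0$, neither interval contains the other. Some endpoint of $I$ is then within $\dist(I,J)+L_0$ of an endpoint of $J$, and \eqref{eq:green} follows again.
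\end{proof}

For fixed $K$, the entries of $G$ and $G^{-1}$ decay exponentially. The two matrices are therefore also inverse to each other on bounded sequences.

\subsection{Main argument}

\paragraph{Relaxed minimizers are spread out.}
Let $Y$ minimize $\hH$. Lemmas~\ref{lem:gap} and~\ref{lem:point} give
\begin{equation}\label{eq:lip}
\|y_i-y_j\|\le Cs(1+\Delta_{ij}).
\end{equation}
For a scalar chain $f$, define the stress form
\begin{equation}\label{eq:stress}
Q(f)=\sum_I(\omega_I-r_I)(\nabla_If)^2,\qquad\omega_{ij}=\frac{a_{ij}w_{ij}}{K^2},\qquad r_{ij}=-\frac{s^3\nu_{ij}\hpsi_{ij}'(D_{ij})}{K^2}>0 .
\end{equation}
Since $d>n$, some unit vector $u$ is orthogonal to all increments of $Y$. The right derivative of $\hH(Y+\sqrt t\,fu)$ at $t=0$ is $Q(f)$. Hence $Q\ge0$.

Call a set of $\lceil MK/s\rceil$ consecutive indices a \emph{run}. We claim that \emph{the image of every run has diameter greater than one}. Suppose not. On the offending run $\tau_{ij}=0$ and $r_{ij}\ge s^3/(4A^2K^2)$. Let $f_i$ be $K^{-1}$ times the distance from $i$ to the complement of the run. Then
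\[
0\le Q(f)\le C'M/s-c'M^4/s,
\]
where $c',C'$ depend on $A$ alone. We fix $M$ so that the right side is negative, and the claim follows.

\paragraph{Relaxed minimizers are straight and ordered.}
Put $\kappa_I=\omega_I-r_I\one\{|I|<L\}$. Lemma~\ref{lem:green} applies by \eqref{eq:lip}, once $s^3\le e^{-2L}$. In this paragraph, sums involving $g$ run over long pairs. Write $r_I\nabla_IY=g_Ie_I$, with $g_I\ge0$ and $\|e_I\|=1$. By \eqref{eq:hat}, the sequence $\sum_{\text{all }J}g_J\one_J$ is bounded, so the sums below converge absolutely. Also
\begin{equation}\label{eq:end}
\sum_{I:\,i\in\ends(I)}g_I\le Cs^2/K\qquad\text{for every }i .
\end{equation}
Stationarity in the increments reads $GY'=\sum_{\text{all }J}g_Je_J\one_J$. Define a scalar chain $f$ by $Gf'=\sum_{\text{all }J}g_J\one_J$. Thus
\[
\nabla_IY=\sum_J\Gamma(I,J)g_Je_J,\qquad\nabla_If=\sum_J\Gamma(I,J)g_J .
\]
Let $X=\sum_I\kappa_I(\nabla_If)^2=\sum_Ig_I\nabla_If$. The inequality $Q(f)\ge0$ says that $\sum_{I\text{ long}}r_I(\nabla_If)^2\le X$. By Cauchy--Schwarz, $X^2\le X\sum_Ig_I^2/r_I$, and so $X\le\sum_Ig_I\langle e_I,\nabla_IY\rangle$. Equivalently,
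\begin{equation}\label{eq:dual}
\sum_{I,J}g_Ig_J\,\Gamma(I,J)\,\|e_I-e_J\|^2\le0 .
\end{equation}
If $\Gamma$ were positive, all directions $e_I$ would now agree. We show that its negative part is harmless, by proving that
\[
\cM:=\sum_{I,J}g_Ig_J\,|I\cap J|\,\|e_I-e_J\|^2=0 .
\]

Let $z_b$ be the first index of $B_b$. Call $b$ \emph{inner} if $LK/2\le z_b\le n-LK/2$; in a periodic chain every block is inner. For inner $b$, put $U_b=[z_b-LK/4,\,z_b+LK/4]$. Let $\beta(i)$ be the inner block nearest to $i$. Then
\begin{equation}\label{eq:overlap}
|I\cap U_{\beta(i)}|\ge L/8\qquad\text{for long $I$ and $i\in\ends(I)$.}
\end{equation}
Let $\cF_b$ consist of the pairs $(i,j)$ with $0\le z_b-LK/4-i<K$ and $j\ge z_b+LK$. In an open chain with $z_b>n/2$, use the mirror image about $z_b$. These pairs are long and contain $U_b$, and each pair belongs to at most $C$ families.

For each of the $K$ choices of $i$, the run starting at $z_b+LK$ contains a point at distance more than $1/2$ from $y_i$. By \eqref{eq:lip}, it contains at least $cK/s$ indices $j$ with $1/4\le\|y_i-y_j\|\le C$. Each such pair has $g_{ij}\ge cs^3/K^2$. The mirrored case is the same. Hence
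\begin{equation}\label{eq:mass}
\sum_{J\in\cF_b}g_J\ge cs^2 .
\end{equation}
Let $\bar e_b$ be the $g$-weighted mean of $e_J$ over $\cF_b$. Restricting $J$ to the families and using Jensen's inequality gives
\begin{equation}\label{eq:Mlow}
\cM\ge cs^2\sum_{b\text{ inner}}\sum_Ig_I\,|I\cap U_b|\,\|e_I-\bar e_b\|^2 .
\end{equation}
We use \eqref{eq:Mlow} twice. First keep the terms with $b=\beta(i)$, $i\in\ends(I)$, and apply \eqref{eq:overlap}. Then keep the terms with $I\in\cF_{b+1}$, and apply \eqref{eq:mass} and Jensen's inequality. This yields
\[
S_1:=\sum_I\sum_{i\in\ends(I)}g_I\|e_I-\bar e_{\beta(i)}\|^2\le\frac{C\cM}{Ls^2},\qquad
S_2:=\sum_{b,\,b+1\text{ inner}}\|\bar e_{b+1}-\bar e_b\|^2\le\frac{C\cM}{Ls^4}.
\]
On the other hand, \eqref{eq:dual} and \eqref{eq:green} give
\[
\cM\le C\sum_{I,J}\ \sum_{i\in\ends(I)}\ \sum_{j\in\ends(J)}g_Ig_J\,\mathsf E(i,j)\,\|e_I-e_J\|^2 .
\]
Split $e_I-e_J=(e_I-\bar e_{\beta(i)})+(\bar e_{\beta(i)}-\bar e_{\beta(j)})+(\bar e_{\beta(j)}-e_J)$. By \eqref{eq:end} and $\sum_j\mathsf E(i,j)\le CK$, the outer pieces contribute at most $Cs^2S_1$. The middle piece contributes at most
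\[
\frac{Cs^4}{K^2}\sum_{i,j}e^{-c\Delta_{ij}}\|\bar e_{\beta(i)}-\bar e_{\beta(j)}\|^2\le Cs^4S_2 .
\]
So $\cM\le C\cM/L$, and $\cM=0$ for large $L$.

Now $S_1=S_2=0$, so all $e_I$ with $g_I>0$ equal one vector $e$. Hence $Y'=f'e$, and $Y$ is collinear. For long $I$, \eqref{eq:green}, \eqref{eq:end}, \eqref{eq:overlap} and \eqref{eq:mass} give $\nabla_If\ge cLs^2-Cs^2$. We fix $L$ so that this is positive too. Thus $f_i<f_j$ whenever $j-i\ge LK$.

Between $i$ and $j$ one can fit $\lfloor s\Delta_{ij}/(2M)\rfloor$ runs, separated from each other and from $i,j$ by $LK$ indices. Their images are ordered, and each has diameter greater than one. Therefore
\begin{equation}\label{eq:inactive}
\|y_i-y_j\|\ge\tau_{ij},\qquad\text{and so}\qquad\hpsi_{ij}(D_{ij})=\psi(D_{ij})\quad\text{for all }i,j .
\end{equation}

\paragraph{Open trajectories.}
We have $\hH\le H$, with equality at minimizers of $\hH$ by \eqref{eq:inactive}. These minimizers are collinear, so they fit in $\R^m$. Hence $\min H=\min\hH$, and every minimizer of $H$ minimizes $\hH$. This proves (a) in the open case, and all of (b) except uniqueness.

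\paragraph{Closed trajectories.}
Let $v$ be the coordinate of a periodic minimizer of $\hH$. Then $v_{i+n}=v_i+\Lambda$, with $\Lambda\asymp sN$ by \eqref{eq:lip} and \eqref{eq:inactive}. Wrap $v$ around a circle of circumference $\Lambda$. The attraction does not increase.

For a pair on the cycle, let $u=\dist(v_j-v_i,\Lambda\Z)$. Some lift of the pair to $\Z$ has length $u$, and it contributes $\psi(u^2)$ to $\hH(v)$ with the same weight. The chord has length at least $2u/\pi$, and its square is at least $u^2-Cu^4/\Lambda^2$. Its value of $\psi$ is therefore at most $\psi(u^2)+C/\Lambda^2$. Summing over pairs gives
\[
\min H\le\min\hH+Cs^3N^2/\Lambda^2\le\min\hH+Cs .
\]

Now let $Y$ minimize $H$, and regard it as a periodic chain. Put
\[
W=K^{-2}s^3\sum_{\{i,j\}\subset\Z/n\Z}\nu_{ij}\big[\psi(D_{ij})-\hpsi_{ij}(D_{ij})\big]\ge0,
\]
lifting each pair along a shortest arc. All other pairs in $\hH(Y)$ have $|i-j|\ge n/2$, and they contribute at most $Cs$ by \eqref{eq:hat}. So $\hH(Y)+W\le\min\hH+Cs$. In particular $W\le Cs$, and Lemma~\ref{lem:gap} applies with $\varepsilon=Cs$.

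The true repulsion touching one block is at most $Cs^2+W$, so Lemma~\ref{lem:point} applies with $\eta=Cs$. Thus $\ell_{ij}\asymp D_{ij}\le Cs$ on equal or adjacent blocks, and $\|\bar y_{b+1}-\bar y_b\|\le C\sqrt{E_b}$. The second claim of Lemma~\ref{lem:gap} and Cauchy--Schwarz now give
\begin{equation}\label{eq:coarse}
\|y_i-y_j\|\le C(1+s\Delta_{ij}).
\end{equation}

For the lower bound, take a pair on the cycle with $t=s\Delta_{ij}\ge1$, and put $\lambda=1+\|y_i-y_j\|$. Consider the pairs $(i+u,j+u')$ with $0\le u,u'\le|i-j|/4$. Their relaxed repulsion is at most $Cs$ by \eqref{eq:hat}. By \eqref{eq:coarse}, their true repulsion is at least
\[
cs\int_0^{t/4}\!\!\int_0^{t/4}\frac{dx\,dx'}{(\lambda+x+x')^2}\ge cs\log\frac t{8\lambda}.
\]
Since $W\le Cs$, we obtain $1+\|y_i-y_j\|\ge cs\Delta_{ij}$. This is the lower bound in (a).

It remains to improve \eqref{eq:coarse} to \eqref{eq:lip}. Define $\omega,r$ by \eqref{eq:stress} with $\psi$ in place of $\hpsi_{ij}$, lifting pairs along shortest arcs only. The lower bound gives $\|r_I\nabla_IY\|\le CK^{-2}s^3(1+s|I|)^{-3}$. By stationarity, the net force across a cut is a constant vector $\Theta$. That is,
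\[
GY'=\sum_{\text{all }I}(r_I\nabla_IY)\one_I+\Theta\one,\qquad G=\sum_{\text{all }I}\omega_I\one_I\one_I^\top .
\]
Each entry of the first sum has norm at most $Cs$. Also $\sum_I\omega_ID_I\le H(Y)\le\hH(v)+Cs\le CNs^2$, so by Cauchy--Schwarz the entries of $GY'$ have average norm at most $Cs$. Hence $\|\Theta\|\le Cs$. The right side therefore has norm at most $Cs$ as a functional on each $\cX_b$. By \eqref{eq:decay}, which holds with the same constants for vector-valued functions, $\|Y\|_b\le Cs$. So $E_b\le Cs^2$. The lower bound in (a) shows that the repulsion touching a block is at most $Cs^2$. Lemma~\ref{lem:point} now gives \eqref{eq:lip}, and (a) is proved.

\paragraph{Uniqueness in the open case.}
We start with an inequality valid in both cases. Let $Y$ and $Y^\circ$ satisfy \eqref{eq:lip}, and let $Y^\circ$ be stationary for $H$ under dilations. Let $\omega,r,Q$ be as in \eqref{eq:stress} at $Y^\circ$, with the true $\psi$ and the pairs of \eqref{eq:H}. Extend $Q$ to vectors by summing over coordinates, so that $Q(Y^\circ)=0$. With $\delta_{ij}=D_{ij}-D^\circ_{ij}$, Taylor's formula gives
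\begin{equation}\label{eq:taylor}
H(Y)-H(Y^\circ)\ge Q(Y)-\frac1{2K^2}\sum_{\{i,j\}}a_{ij}\delta_{ij}^2+\frac{cs^3}{K^2}\sum_{\{i,j\}}\frac{\delta_{ij}^2}{(1+s\Delta_{ij})^6}.
\end{equation}

Let $u,v$ be the increasing coordinates of two open minimizers. Apply \eqref{eq:taylor} with $Y=u$ and $Y^\circ=v$, and put $f=u-v$. Since $Q\ge0$ and $Q(v)=0$, we have $Q(u)=Q(f)$. Also $\delta_I=\nabla_If\,\nabla_I(u+v)$, and (a) gives $r_I\asymp K^{-2}s^3(1+s|I|)^{-4}$.

For a suitable constant $C_1$, we have $\nabla_I(u+v)\ge cs|I|$ whenever $s|I|\ge C_1$. The last term of \eqref{eq:taylor} is therefore at least $cT$, where
\[
T=\sum_{s|I|\ge C_1}r_I(\nabla_If)^2 .
\]
For a pair with $s\Delta_{ij}<C_1$, average the bound $(f_i-f_j)^2\le2(f_i-f_l)^2+2(f_l-f_j)^2$ over all $l$ with $2C_1\le s\Delta_{il}\le3C_1$. This shows that $\sum_Ir_I(\nabla_If)^2\le CT$. The negative term of \eqref{eq:taylor} is then at most
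\[
Cs^2\sum_I\omega_I(\nabla_If)^2\le Cs^2\big(Q(f)+T\big).
\]
So $0\ge(1-Cs^2)Q(f)+(c-Cs^2)T$. Hence $T=0$ and $f$ is constant, which proves (b).

\paragraph{Completing the argument: the regular polygon.}
Assume the hypotheses of (c). Let $Y^\circ$ be a best configuration of the polygonal form in (c), over all radii $R=\sigma N\ge0$. For such polygons,
\[
H/N\asymp\log(1+\sigma^2)+\frac{s^3}K\sum_{1\le t\le n/2}(1+\sigma t/K)^{-2}.
\]
This is $O(s^2)$ at $\sigma=s$, so the best $\sigma$ satisfies $\sigma\asymp s$. Thus \eqref{eq:taylor} applies to $Y^\circ$ and any minimizer $Y$. The weights depend only on $t=|i-j|$, and $r_t\asymp K^{-2}s^3(1+st/K)^{-4}$.

Write $y_j=\sum_{-n/2<l\le n/2}\hat y_le^{2\pi\mathrm ilj/n}$ and $\xi_l=|l|/N$. Then $Q(Y)=4N\sum_l(\mathsf a_l-\mathsf r_l)\|\hat y_l\|^2$, where
\[
\mathsf a_l=K\sum_{1\le t\le n/2}\omega_t\sin^2\frac{\pi lt}n,\qquad\mathsf r_l=K\sum_{1\le t\le n/2}r_t\sin^2\frac{\pi lt}n,
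\]
and a term with $t=n/2$ is halved. Since $Q(Y^\circ)=0$, we have $\mathsf a_1=\mathsf r_1$. We claim that
\begin{equation}\label{eq:symbol}
\mathsf a_l-\mathsf r_l\ge c\,\mu_l,\qquad\mu_l:=\min(\xi_l^2,1)\min(\xi_l/s,1),\qquad|l|\ge2 .
\end{equation}
Take $l\ge2$. We always have $0\le l^2\sin^2x-\sin^2lx\le(lx)^4/3$. On $[\pi/(2l),\pi/2]$ we have $l\sin x\ge\sqrt2$, so there the difference is at least $\frac12l^2\sin^2x$. Consequently $l^2\mathsf a_1-\mathsf a_l\le C\xi_l^4$, and
\[
l^2\mathsf r_1-\mathsf r_l\ge\frac{c\,\xi_l^2s^3}K\sum_{n/(2l)\le t\le n/2}\frac{(t/K)^2}{(1+st/K)^4}\ge c\,\xi_l^2\min(\xi_l/s,1).
\]
This proves \eqref{eq:symbol} when $\xi_l$ is below a small constant. For larger $\xi_l$, we have $\mathsf a_l\ge cK^{-1}\sum_{t\le K}\sin^2(\pi lt/n)\ge c$ and $\mathsf r_l\le Cs^2$, so \eqref{eq:symbol} holds again.

Put $V_t=\avg_i\delta_{i,i+t}^2$ and
\[
S=\sum_{|l|\ge2}\mu_l\|\hat y_l\|^2+\frac{s^3}K\sum_{K/s\le u\le2K/s}V_u .
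\]
By \eqref{eq:taylor} and \eqref{eq:symbol}, $S\le C\max_{t\le AK}V_t$. We now bound $V_t$ in terms of $S$.

Fix $t\le AK$ and $u\in[K/s,2K/s]$ of the same parity. Put $\alpha=\sin(\pi t/n)/\sin(\pi u/n)\le Cs$, and compare two chords with the same middle index:
\[
z_i=(y_{i+t}-y_i)-\alpha\,\big(y_{i+(t+u)/2}-y_{i+(t-u)/2}\big).
\]
The Fourier multiplier of $z$ has modulus $2|\sin(\pi lt/n)-\alpha\sin(\pi lu/n)|$. It vanishes for $|l|\le1$. It is at most $C\xi_l^3/s^2$ for $\xi_l\le s$, because $|\sin lx-l\sin x|\le|lx|^3$. It is at most $C\min(\xi_l,1)$ for $\xi_l\ge s$. Hence $\avg_i\|z_i\|^2\le CS$.

Both terms of $z_i$ have norm at most $Cs$, and they coincide for $Y^\circ$. Therefore
\[
\delta_{i,i+t}=\alpha^2\,\delta_{i+(t-u)/2,\;i+(t+u)/2}+O(s\|z_i\|).
\]
Squaring and averaging over $i$ and $u$ gives $V_t\le Cs^2S$. Thus $S=0$ and $V_1=0$.

It follows that $y_j=\hat y_0+\mathbf a\cos(2\pi j/n)+\mathbf b\sin(2\pi j/n)$, with all edges as long as those of $Y^\circ$. So $\|\mathbf b\cos\theta-\mathbf a\sin\theta\|=R$ at $n\ge5$ equally spaced angles $\theta$. This forces $\mathbf a\perp\mathbf b$ and $\|\mathbf a\|=\|\mathbf b\|=R$. Hence $Y$ is congruent to $Y^\circ$, which proves (c) and Theorem~\ref{thm:H}. \qed

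\section{Proof of Theorem~\ref{thm:tsne}}\label{sec:B}

We first find the order of $Z$ at a minimizer. A line or regular polygon with $\|y_i-y_j\|\asymp\Delta_{ij}/\sqrt\rho$ has $\cL_\rho\le\log(nK\sqrt\rho)+C$.

For any $Y$, put $\mathcal A=\sum_{i\ne j}p_{ij}\ell_{ij}$, so that $\avg_bE_b\le C\mathcal A$. Let $R=\lfloor c_1\sqrt\rho\rfloor$. There are $\asymp nKR$ pairs whose blocks are between $1$ and $R$ apart. By \eqref{eq:chain}, the average of $\ell_{ij}$ over them is at most $CR^2\mathcal A$. This is at most $\rho\mathcal A/2$ for a small constant $c_1$. Jensen's inequality gives $Z\ge cnKR\,e^{-\rho\mathcal A/2}$, and so
\[
\cL_\rho(Y)\ge\rho\mathcal A/2+\log(nK\sqrt\rho)-C .
\]
Hence minimizers exist. Every minimizer $Y^\circ$ has $\rho\mathcal A^\circ\le C$ and $Z^\circ\asymp nK\sqrt\rho$.

Since $\log Z\le\log Z^\circ+Z/Z^\circ-1$, with equality at $Y^\circ$, the configuration $Y^\circ$ also minimizes $\rho\mathcal A+Z/Z^\circ$. This function equals $(2\rho/N)H$, where
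\[
\nu_{ij}=1,\qquad\psi(D)=\frac1{1+D},\qquad s^3=\frac{nK}{\rho Z^\circ}\asymp\rho^{-3/2}.
\]
Theorem~\ref{thm:H} now gives every assertion except uniqueness. That needs one more step, because $s$ depends on $Y^\circ$.

Let $Y$ be another minimizer of $\cL_\rho$. By Jensen's inequality, $\log(Z/Z^\circ)\ge-\sum_{i\ne j}q^\circ_{ij}(\ell_{ij}-\ell^\circ_{ij})$. Therefore
\[
0=\frac N{2\rho}\big(\cL_\rho(Y)-\cL_\rho(Y^\circ)\big)\ge K^{-2}\sum_{\{i,j\}}(a_{ij}-s^3w^\circ_{ij})(\ell_{ij}-\ell^\circ_{ij}).
\]
Both configurations satisfy (a). Taylor's formula bounds the last sum below by the right side of \eqref{eq:taylor}. The last two paragraphs of Section~\ref{sec:A} use only the nonpositivity of that expression, the minimality of $Y^\circ$ for $H$, and properties of $Y$ that we have already established. So $Y$ is congruent to $Y^\circ$. \qed

\section{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop:neg}}\label{sec:C}

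\paragraph{Proof of Corollary~\ref{cor}.}
Reparametrize $\gamma$ so that the sample is uniform, and put $\eta=10^{-4}$. Take $C_0$ large. By Chernoff's bound and a union bound, with probability tending to one, $n\dist(t_i,t_j)$ is within $\eta k$ of $|i-j|$ for all $|i-j|\le3k$. Put
\[
\mathsf d_{ij}=\frac{n\,\|x_i-x_j\|}{k\,\|\gamma'(t_i)\|}.
\]
Since $\gamma$ is a $C^1$ embedding and $k=o(n)$, for large $n$ we have $|\mathsf d_{ij}-|i-j|/k|\le2\eta$ when $|i-j|\le3k$, and $\mathsf d_{ij}\ge2$ otherwise. So the $k$ nearest neighbors of $x_i$ satisfy $\mathsf d_{ij}\le1+2\eta$ and $|i-j|\le2k$. They include every $j$ with $0<|i-j|\le k/4$. This settles the case of uniform weights.

For Gaussian weights, $p_{j|i}\propto e^{-\theta_i\mathsf d_{ij}^2}$, and it suffices to bound $\theta_i$ by an absolute constant. Let $S=\{j:0<|i-j|\le k/200\}$. At least $k/500$ neighbors have $\mathsf d_{ij}\le0.0027$, while all neighbors outside $S$ have $\mathsf d_{ij}\ge0.0048$. The mass outside $S$ is thus at most $500e^{-c\theta_i}$. Whenever this mass is at most $1/2$, the entropy is at most
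\[
\log2+\tfrac12\log(k/100)+\tfrac12\log k=\log(k/5).
\]
The entropy is $\log k$ at $\theta_i=0$. So perplexity $k/3$ is attained, and it forces $\theta_i\le C$.

For the last assertion, divide the sample spacings into disjoint groups of $2k+1$ consecutive ones. The spacings are proportional to independent exponential variables. In each group, independently, the middle spacing exceeds the sum of the other $2k$ with probability $4^{-k}\ge n^{-0.7}$. With probability tending to one, this happens in some group. No neighbor edge crosses that spacing. Translating the two sides far apart then strictly decreases $\cL_\rho$ from any configuration. \qed

\paragraph{Proof of Proposition~\ref{prop:neg}.}
Sums here run over ordered pairs. The derivative of $\cL_\rho$ in $D_{ij}$ is $c_{ij}=(\rho p_{ij}-q_{ij})w_{ij}$, and $\sum c_{ij}(1+D_{ij})=\rho-1$. At a critical point, dilation gives $\sum c_{ij}D_{ij}=0$. Hence
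\begin{equation}\label{eq:trace}
\sum c_{ij}=\rho-1 .
\end{equation}
At a collinear local minimizer, perpendicular perturbations show that the form $\sum c_{ij}(f_i-f_j)^2$ is positive semidefinite. For $\rho\le1$ its trace is nonpositive by \eqref{eq:trace}, so the form vanishes. This is impossible, because $c_{ij}<0$ wherever $p_{ij}=0$.

Now let $\rho=1$, and suppose that a regular polygon of radius $R>0$ is a local minimizer in the circle model. The dilation identity reads $\sum p_{ij}(1-w_{ij})=\sum q_{ij}(1-w_{ij})$. The left side is at most $C(Rk/n)^2$. The right side is at least $c\min(1,R^2)$, since $q$ gives mass at least $c$ to the pairs with $|i-j|\ge n/(4\max(R,1))$. Hence $R\ge cn/k$. It follows that $w_{0,k+1}\ge c\,(n/Rk)^2$. Also $Z\le Cn(n/R)^2$, and therefore
\[
c_{0,k+1}=-w_{0,k+1}^2/Z\le-\frac{cn}{R^2k^4}.
\]
Move $y_i$ to $(1+\varepsilon f_i/R)\,y_i$, where $f_0=1$, $f_{k+1}=-1$, and $f_i=0$ otherwise. Then $D_{ij}$ changes by
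\[
\varepsilon(f_i+f_j)D_{ij}/R+\varepsilon^2\|f_iy_i-f_jy_j\|^2/R^2 .
\]
By symmetry and \eqref{eq:trace}, every row of $(c_{ij})$ sums to zero. The coefficient of $\varepsilon^2$ in $\cL_1$ is thus at most
\[
4c_{0,k+1}\cos\frac{2\pi(k+1)}n+\frac1{R^2}\sum q_{ij}(f_i+f_j)^2\le-\frac{cn}{R^2k^4}+\frac4{nR^2}.
\]
This is negative for $n\ge Ck^2$, a contradiction. \qed

\end{document}
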